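# Tracking an Unstable Scalar State over a Gaussian Channel with Noisy Feedback by Phase Modulation and Sawtooth Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of an unstable scalar linear system is sent over a white Gaussian channel whose output returns to the transmitter through additive Gaussian noise. We ask how much power keeps the mean square error bounded, and how simple the transmitter can be.

In continuous time, with unlimited bandwidth, we find the power threshold exactly for every level of feedback noise. If the feedback noise is at least as strong as the forward noise, phase modulation with a first-order amplitude filter works at every power above the threshold. Without feedback, phase modulation alone does. For weaker feedback noise, our optimal transmitter adds a signal with unbounded memory.

In discrete time without feedback, sending the state modulo a constant works for almost every pole, using at most $\pi e/3+o(1)$ times the least power as the pole grows. No periodic function of the state works if the pole is a Pisot or Salem number. For every pole, first-order periodic transmitters approach the noiseless-feedback threshold as the feedback noise vanishes.

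Optimality refers to the power threshold, not to the value of the error. The receivers are not of finite order.

## Notation

| Symbol | Meaning |
|---|---|
| $\mathbf E$, $\Pr$ | Expectation and probability. |
| $\langle f,g\rangle$, $\lVert f\rVert$ | Inner product and norm on the time interval under discussion, given by sums or (stochastic) integrals. |
| intensity | The variance of a white noise per sample, or of its integral per unit time. |
| $\operatorname{saw}(u)$ | $u-\lfloor u+1/2\rfloor$. |
| $\log$ | The natural logarithm. |

## I. Introduction

### A. Background

A sensor observes an unstable linear system and must keep a remote receiver informed over a power-limited Gaussian channel. With noiseless feedback the solution is classical [2], [3]. The sensor sends a multiple of the receiver's estimation error, and the error stays bounded exactly when the capacity exceeds the growth rate of the state.

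Gattami [1] asked what happens when the feedback is noisy, and whether the best filters still have finite order. He proposed first-order linear filters and concluded that, with noisy output feedback, no filters can track an unstable state.

For linear transmitters this conclusion is correct. Let $x(t+1)=ax(t)+bw(t)$, let $P$ be the power, and let $N_2$ be the variance of the part of the channel noise that the feedback does not reveal. Give the receiver every variable except that noise and $w(0)$. Its mean square error at time $t$ is still at least $a^{2(t-1)}b^2/(1+tP/N_2)$.

For general transmitters the conclusion fails, as already follows from [4]. The proof in [1] that linear filters are optimal drops the past outputs from a conditional entropy, which is not justified under noisy feedback. So the question behind [1] remains: is there an explicit transmitter of low order that does as well as any other?

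### B. Previous work

Sahai and Mitter [4] reduced tracking to anytime coding and solved it with random tree codes. For large $|a|$, their random coding exponent calls for a signal-to-noise ratio of order $a^6$. Their nearly memoryless observers [5] use random time-varying labels. Sahai [6] gave a pulse-position anytime code for unlimited bandwidth. Combined with [4], it gives the sufficient power $12\lambda N$ without feedback that reappears below. Explicit good tree codes have recently been found [7], [8]. They are digital constructions for worst-case symbol errors.

For block codes, Kim, Lapidoth and Weissman [9] bounded the error exponent under noisy feedback. We borrow two ideas from them: spending extra power on rare events, and changing the law of the noise that the transmitter cannot see. Chance and Love [10] used linear feedback as an inner code. Chaotic analog codes [11] and convolutional lattice codes [12] are relatives of our sawtooth map.

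The proofs also use the Erdős–Kahane counting argument [13], Pinsker's genie argument as presented in [14], the averaging argument of Plotkin and Elias, Gallager's fractional moments [15], and the contraction property of the LMS filter [16].

### C. Contributions

Let $\lambda$ be the growth rate in continuous time, and let $N$ and $N_{\rm f}$ be the forward and feedback noise intensities. We prove that the power threshold is

$$
P^\star=
\begin{cases}
2\lambda N\,\dfrac{(\sqrt N+2\sqrt{N_{\rm f}})^2}{N+N_{\rm f}}, & 0<N_{\rm f}\le N,\\[3mm]
6\lambda N\,\dfrac{N+2N_{\rm f}}{N+N_{\rm f}}, & N\le N_{\rm f}\le\infty .
\end{cases}
\tag{1}
$$

It rises from the noiseless-feedback value $2\lambda N$ to $12\lambda N$. Our main result is that, for $N_{\rm f}\ge N$, a phase modulator with one scalar state achieves every power above $P^\star$. No tree code or other causal scheme has a lower threshold.

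In discrete time we characterize the poles for which some periodic function of the current state permits tracking. Almost every pole qualifies, and for large $|a|$ the signal-to-noise ratio needed has order $a^2\log|a|$. For every pole we give transmitters of order at most one that are within an absolute constant factor of the least power when $N_{\rm f}\ge N$. We give others that approach the least power as $N_{\rm f}\to0$.

## II. Preliminaries

**Definition 1.** A *Pisot or Salem number* is a real algebraic integer greater than 1 whose other conjugates all have modulus at most 1. Examples are the integers $2,3,\dots$ and the golden ratio.

**Proposition 1 (van der Corput).** Let $\phi$ be real and smooth on an interval. If $\phi'$ is monotone and $|\phi'|\ge m$, then $|\int e^{i\phi}|\le 3/m$. If $|\phi''|\ge m$, then $|\int e^{i\phi}|\le 8/\sqrt m$.

*Proof.* See [17, Ch. VIII]. ∎

**Proposition 2 (Cameron–Martin–Girsanov).** Let $n$ be white Gaussian noise of intensity $V$ relative to a filtration. Let $h$ be predictable with bounded energy, or known initially with finite energy. Under the measure with density
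$$\exp\left(-\langle h,n\rangle/V-\|h\|^2/(2V)\right),$$
the process $n+h$ is white Gaussian noise of intensity $V$. It is independent of the initial information, whose law is unchanged.

*Proof.* See [18, Ch. 6]. ∎

**Proposition 3.** If $f\ge0$ is even and nonincreasing on $[0,\infty)$, then $\sum_{k\in\mathbb Z}f(k-u)\le f(0)+\int f$ for every real $u$.

*Proof.* Compare all terms but the largest with the integral. ∎

## III. Problem Formulation

The forward and feedback channels are
$$y=z+n,\qquad y_{\rm f}=y+n_{\rm f},$$
where $n$ and $n_{\rm f}$ are white Gaussian noises with intensities $N>0$ and $N_{\rm f}\in(0,\infty]$. The value $N_{\rm f}=\infty$ means no feedback. The input must satisfy $\mathbf E z(t)^2\le P$ at every time $t$.

As in [1], write $n=\hat n+\tilde n$, where
$$\hat n=\frac{N}{N+N_{\rm f}}(y_{\rm f}-z).$$
The two parts are independent white noises with intensities
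$$N_1=\frac{N^2}{N+N_{\rm f}},\qquad N_2=N-N_1>0 .$$

The transmitter knows its own past inputs, so its feedback is equivalent to $\hat n$. A *transmitter* is therefore any measurable causal map from $(x,\hat n)$ to $z$, strictly causal in $\hat n$ in discrete time. The receiver forms $\hat x(t)$ from the outputs before time $t$. A transmitter *tracks* if it meets the power constraint and some receiver achieves
$$\sup_t\mathbf E|x(t)-\hat x(t)|^2<\infty .$$

In both problems below, $b\ne0$, $w$ is white Gaussian noise of unit intensity, and $x(0)$ is a centered Gaussian variable. The variables $x(0),w,n,n_{\rm f}$ are independent.

**Problem 1 (continuous time).** Let $\dot x=\lambda x+bw$ with $\lambda>0$. Find the powers at which tracking is possible, and a simple transmitter that tracks. Equations containing white noise are read in integrated form.

**Problem 2 (discrete time).** Do the same for $x(t+1)=ax(t)+bw(t)$ with $|a|>1$.

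## IV. Main Results

### A. Lower Bounds on the Power

In terms of $N_1$ and $N_2$, formula (1) reads
$$P^\star=2\lambda(\sqrt{N_1}+2\sqrt{N_2})^2\ \text{ if } N_2\le N_1,\qquad P^\star=6\lambda(N_1+2N_2)\ \text{ if } N_2\ge N_1 .$$

**Theorem 1.** If any transmitter tracks in Problem 1, then $P\ge P^\star$. If any transmitter tracks in Problem 2, then
$$P\ge(a^2-1)(N_1+8N_2\log|a|).\tag{2}$$

*Proof.* See the Appendix. ∎

The classical bound $P\ge N(a^2-1)$ for noiseless feedback [2], [3] also applies in Problem 2.

### B. Phase Modulation with Receiver-Output Feedback

Consider the transmitter that is silent before a time $t_0$ and then runs

$$
\begin{aligned}
c(t)&=\sqrt2\cos(\Omega t+\omega x(t)),\\
z(t)&=(\alpha+Kq(t))\,c(t),\\
\dot q&=-c\,(Kqc+\hat n),\qquad q(t_0)=0 .
\end{aligned}
\tag{3}
$$

The state sets the phase and the feedback sets the amplitude. Two different values of an unstable state soon produce different frequencies, so their carriers become nearly orthogonal. The filter $q$ cancels the observed noise along the true carrier.

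**Theorem 2.** Consider Problem 1. Let $\Omega,K,\alpha>0$ satisfy $\alpha^2+KN_1/2<P$.

1. If $\alpha^2>6\lambda(N_1+2N_2)$, then for every sufficiently small $\omega>0$ there is a $t_0$ for which (3) tracks.
2. If $N_{\rm f}<N$ and $\alpha^2>P^\star$, the same holds once a causal correction of arbitrarily small power is added to $z$. The correction is given in (13).

*Proof.* See the Appendix. ∎

**Corollary 1.** In Problem 1, tracking is possible for $P>P^\star$ and impossible for $P<P^\star$. For $N_{\rm f}\ge N$, the first-order transmitter (3) suffices at every $P>P^\star$. Without feedback it reduces to the memoryless map $z=\alpha\sqrt2\cos(\Omega t+\omega x)$.

For $N_{\rm f}<N$, part 1 shows that (3) without the correction is within a factor 3 of $P^\star$.

### C. No Feedback in Discrete Time

In Problem 2, consider the memoryless transmitter

$$z(t)=\sqrt{12P}\,\operatorname{saw}(\omega_t x(t)),\qquad \omega_t=\begin{cases}\omega,&t\text{ even},\\ \rho\omega,&t\text{ odd},\end{cases}\tag{4}$$

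where $1/|a|<\rho<|a|$. It is time invariant when $\rho=1$. Its performance depends on an arithmetic quantity.

Put $a_t=a\omega_t/\omega_{t-1}$ and $\bar a=\max_t|a_t|$. An *error path of length $d$* is an integer sequence with $\Delta_s=0$ and $\Delta_t\neq0$ for $s<t\le s+d$. Its *energy* is $\|\eta\|^2$, where $\eta_t=\Delta_t-a_t\Delta_{t-1}$. Define

$$\kappa(a,\rho)=\liminf_{d\to\infty}\frac1d\min\|\eta\|^2,\qquad
\kappa_0(a)=\max_{\zeta\ge0}\frac{\zeta^2}{\pi}\log\frac{|a|}{1+(1+|a|)\zeta},$$

with the minimum taken over error paths of length $d$. The function $\kappa_0$ is positive, continuous and increasing in $|a|$, and it tends to $1/(2\pi e)$.

**Theorem 3.** Consider Problem 2.

1. If $\kappa(a,\rho)>0$ and
$$P>\frac{4N(1+\bar a)^2(1+\log|a|)}{3\kappa(a,\rho)},\tag{5}$$
then (4) tracks for every sufficiently small $\omega>0$.
2. If $\kappa(a,1)=0$, then no transmitter $z(t)=g(x(t))$ with $g$ periodic tracks, at any power. This happens whenever $|a|$ is a Pisot or Salem number.
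3. For almost every $a$, we have $\kappa(a,1)\ge\kappa_0(a)$. For every $a$ and every $\kappa<\kappa_0(a)$, we have $\kappa(a,\rho)\ge\kappa$ for almost every $\rho$ in a neighborhood of 1.

*Proof.* See the Appendix. ∎

**Corollary 2.**

1. Without feedback, (4) needs at most $\pi e/3+o(1)$ times the least power as $|a|\to\infty$. This holds with $\rho=1$ for almost every $a$, and with a suitable $\rho$ for every $a$.
2. There is an absolute constant $c_1$ such that, for every $|a|>1$ and every
$$P>c_1N(a^2-1)(1+\log|a|),\tag{6}$$
a periodic transmitter tracks while ignoring the feedback and storing at most one real number. For $|a|\ge2$ it is (4). For $N_{\rm f}\ge N$, the bound (6) is within an absolute constant factor of the least power.

*Proof.* With $\kappa_0(a)$ in place of $\kappa(a,\rho)$ and $\rho\to1$, the right side of (5) is $(8\pi e/3+o(1))Na^2\log|a|$. Comparing with (2) gives part 1.

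For $|a|\ge2$, the bound (6) follows from (5) and $\kappa_0(a)\ge\kappa_0(2)$. For $|a|<2$, choose $m$ with $2\le|a|^m<4$. Apply (4) to the samples $x(jm)$ and repeat each symbol $m$ times. Averaging divides the noise variance by $m$, so power $O(N/m)=O(N\log|a|)$ suffices.

Finally, for $N_{\rm f}\ge N$ the lower bounds of Section IV-A give $P\ge N(a^2-1)\max(1,4\log|a|)$. ∎

### D. Nearly Noiseless Feedback

The next result shows that the threshold does not jump when a little noise enters the feedback, even for first-order transmitters.

**Theorem 4.** In Problem 2, let $P>N(a^2-1)$. For all sufficiently small $N_{\rm f}>0$, a transmitter consisting of a sawtooth map and a first-order periodic linear filter tracks.

*Proof.* Use frames of length $m$, and index time within a frame by $i=0,\dots,m-1$. At $i=0$, send the symbol (4) for the sampled system $x(jm)$, whose pole is $a^m$. Then run the recursion of Schalkwijk and Kailath [19]:

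$$s(1)=\hat n(0),\qquad z(i)=\sqrt P\,s(i)/\sigma_i,\qquad s(i+1)=s(i)-K_i\big(z(i)+\hat n(i)\big).$$

Here $\sigma_i^2=\mathbf Es(i)^2=N_1(1+P/N_1)^{1-i}$ and $K_i=\sigma_i\sqrt P/(P+N_1)$. The receiver computes

$$y(0)-\sum_{i=1}^{m-1}K_iy(i)=z(0)+s(m)+\tilde n(0)-\sum_{i=1}^{m-1}K_i\tilde n(i).$$

Since $\sum K_i^2\le1$, this is a white Gaussian channel for the sampled system with noise variance at most $N(1+P/N)^{1-m}+2N_{\rm f}$. As $1+P/N>a^2$, condition (6) holds for this channel and the pole $a^m$ if we take $m$ large and then $N_{\rm f}$ small. Prediction between samples keeps the error bounded. ∎

## V. Conclusions

Feedback noise rules out linear tracking of an unstable state, but transmitters of low order survive. In continuous time with $N_{\rm f}\ge N$, a first-order phase modulator has the best possible power threshold. In discrete time with $N_{\rm f}\ge N$, sawtooth maps come within a constant factor.

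Several questions remain. We do not know whether a finite-order transmitter reaches (1) when $N_{\rm f}<N$, or what happens at $P=P^\star$. We have not determined the exact discrete-time threshold. Part 3 of Theorem 3 does not identify any particular good pole, and we make no claim about the complexity of the receivers.

## Appendix

### Proof of Theorem 1

In Problem 2 put $\lambda=\log|a|$. Suppose that a transmitter tracks, fix $\varepsilon>0$, and let $P'=P+\varepsilon$. We will find two histories with distant final states that a cheap shift of $\tilde n$ makes indistinguishable.

**Step 1: frames of bounded energy.** We claim that for every integer $M'$ there is a $p_0>0$ with the following property. For arbitrarily large $\ell$ there are $M'$ consecutive frames of length $\ell$ such that, with probability at least $p_0$, the input energy is at most $P'\ell$ in all of them.

Let $P_0$ be the infimum of the numbers $p$ for which
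$$\limsup_{L\to\infty}\ \sup_t\ \Pr\big(\text{energy on }[t,t+L)\le pL\big)>0 .$$
Markov's inequality gives $P_0\le P$. Take long intervals on which the energy is at most $(P_0+\varepsilon')L$ with probability at least $2p_0$. Cut each into $M'$ frames of length $\ell=\lfloor L/M'\rfloor$.

By the definition of $P_0$, every frame has energy at least $(P_0-\varepsilon')\ell$ with probability tending to one. When both events occur, every frame has energy at most $(P_0+2M'\varepsilon')\ell+O(1)$. A small $\varepsilon'$ proves the claim.

**Step 2: an auxiliary observation.** Within each frame, let $z^\circ$ equal $z$ until the energy would exceed $P'\ell$, and let it be zero afterwards. Let $\nu$ be white noise of intensity $N_\nu$, independent of $(x,\hat n)$, with $N_o=N_1+N_\nu>0$. Define
$$o=\gamma z^\circ+n_o,\qquad n_o=\hat n+\nu .$$

- In Problem 1, take $0\le\gamma\le1$ and $\Gamma=\gamma^2P'/(2N_o)$. Let $Q$ be the law of white noise of intensity $N_o$.
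- In Problem 2, take $\gamma=1$ and $\Gamma=\frac12\log(1+P'/N_o)$. Let $Q$ be the law of white noise of intensity $P'+N_o$.

Assume $\Gamma<\lambda$. Fix an integer $J\ge3$, numbers $\Gamma<\Gamma_1<\Gamma_2<\lambda$, and $M$ with $(M+J)\Gamma<M\Gamma_1$. Apply Step 1 with $M'=M+J$.

The states at the frame boundaries satisfy $x_{j+1}=Ax_j+\sigma_\ell W_j$, where $|A|=e^{\lambda\ell}$, $\sigma_\ell\ge|b|$, and the $W_j$ are independent standard normal variables. Let $\mathcal G_s$ be generated by $x(0)$ and by $w,\hat n$ before frame $s$.

For a set $S$ of frames, let $L(S\mid\mathcal H)$ be the conditional density of $o$ on $S$ given $\mathcal H$, relative to $Q$, evaluated at the observed $o$. Write $\lesssim$ for an inequality that holds up to $o(\ell)$ with probability tending to one. If $R\ge0$ and $\mathbf ER\le1$, then $\log R\lesssim0$. The ratio of any conditional density to the true one has mean at most one. Hence

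$$0\lesssim\log L(S_0\mid\mathcal H_0)\lesssim\log L(S\mid\mathcal H)\quad\text{for } S_0\subset S,\ \mathcal H_0\subset\mathcal H.\tag{7}$$

If $S$ is a run of frames starting with $s$, we also have

$$\log L(S\mid\mathcal G_s,W_s)\lesssim|S|\,\Gamma\ell .\tag{8}$$

To see this, define $R$ by
$$-\log R=\frac{\gamma\langle z^\circ,n_o\rangle}{N_o}+\frac{\gamma^2\|z^\circ\|^2}{2N_o}
\quad\text{or}\quad
-\log R=|S|\Gamma\ell+\frac{\|z^\circ+n_o\|^2}{2(P'+N_o)}-\frac{\|n_o\|^2}{2N_o}$$
in Problems 1 and 2 respectively. Reweighting by $R$ gives $o$ the law $Q$ on $S$, conditionally on $(\mathcal G_s,W_s)$. Thus $\mathbf E[R\,L(S\mid\mathcal G_s,W_s)]=1$. The martingale $\langle z^\circ,n_o\rangle$ has variance $O(\ell)$, as does $\|n_o\|^2$ in Problem 2. So $-\log R\lesssim|S|\Gamma\ell$, which proves (8).

Let $S_s=\{s,\dots,s+J-1\}$, and put
$$\Phi_s=\log L(S_s\mid\mathcal G_s),\qquad i_s=\log L(S_s\mid\mathcal G_s,W_s)-\Phi_s .$$
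Then $i_s$ is the information density between $W_s$ and $\mathcal O_s=(\mathcal G_s,\ o\text{ on }S_s)$.

Factor frame $s$ out of $L(S_s\mid\mathcal G_s,W_s)$. Given $\mathcal G_{s+1}$, the later observations are independent of those in frame $s$. So (7) and (8) give
$$i_s+\Phi_s\lesssim\Gamma\ell+\Phi_{s+1},\qquad 0\lesssim\Phi_s\lesssim J\Gamma\ell .$$
Summing yields $\sum_{s=1}^Mi_s\lesssim(M+J)\Gamma\ell$.

Put $d=J\ell$. By the last bound and Step 1, for large $\ell$ there is an $s\le M$ for which the following event $\mathcal L$ has probability at least $p_0/(2M)$:

- $i_s\le\Gamma_1\ell$;
- $z^\circ=z$ on the window $S_s$, and $|W_j|\le\ell$ for $j\in S_s$;
- in Problem 2, $\|\nu\|^2\le(N_\nu+\varepsilon)d$ on the window.

**Step 3: two histories.** Draw a second copy of $(w,\hat n,\nu)$ on the window, conditionally independently given $\mathcal O_s$, and mark it with primes. Then $\Pr(\mathcal L\cap\mathcal L')\ge\Pr(\mathcal L)^2$.

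The conditional density of $W_s'$ relative to the standard normal law is at most $e^{\Gamma_1\ell}$ on $\mathcal L'$. Therefore
$$\Pr\big(\mathcal L',\ |W_s-W_s'|\le e^{-\Gamma_2\ell}\big)\le e^{(\Gamma_1-\Gamma_2)\ell}\to0 .$$
On the rest of $\mathcal L\cap\mathcal L'$, for large $\ell$,

$$|x_{s+J}-x'_{s+J}|\ge|b|\,|A|^{J-1}\big(e^{-\Gamma_2\ell}-2J\ell e^{-\lambda\ell}\big)\ge2e^{\lambda(J-2)\ell}.\tag{9}$$

Let $f=z^\circ$ in Problem 1 and $f=\nu$ in Problem 2. Conditional independence gives
$$\mathbf E\big[1_{\mathcal L}1_{\mathcal L'}\langle f,f'\rangle\big]=\mathbf E\big\|\mathbf E[1_{\mathcal L}f\mid\mathcal O_s]\big\|^2\ge0 .$$
On $\mathcal L\cap\mathcal L'$ the inner product is $O(d)$. So it is at least $-\varepsilon d$ on a fraction of that event which is bounded away from zero.

Let $\mathcal S$ be the event that $\mathcal L$, $\mathcal L'$, (9) and $\langle f,f'\rangle\ge-\varepsilon d$ all hold. It is symmetric in the two copies, and $\Pr(\mathcal S)\ge p_1$ for some $p_1>0$ independent of $\ell$.

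**Step 4: shifting the hidden noise.** In Problem 1, fix $0\le\theta<1$ and split $\tilde n=\nu+\nu_2$ into independent parts of intensities $\theta N_2$ and $(1-\theta)N_2$. Let $g=(1-\gamma)/(2-\theta)$. On the window, shift $\nu$ by $-\theta gz^\circ$ and shift $\nu_2$ by $(1-\theta)g(z^{\circ\prime}-z^\circ)$. On $\mathcal S$ the channel output becomes
$$\bar y=o+(1-\theta)g(z+z')+\nu_2 .$$
Call $\|h\|^2/(2V)$ the cost of shifting a noise of intensity $V$ by $h$. On $\mathcal S$ the total cost is at most $Fd$, where
$$F=\frac{(1-\gamma)^2(P+2\varepsilon)}{2(2-\theta)N_2}.$$

In Problem 2, take $\nu$ independent of $\tilde n$ and shift $\tilde n$ by $(\nu-\nu')/2$. On $\mathcal S$ the output becomes $\bar y=o-(\nu+\nu')/2+\tilde n$. The cost is at most $Fd$ with $F=(N_\nu+2\varepsilon)/(4N_2)$.

Feed the receiver the actual output before the window and $\bar y$ on it. On $\mathcal S$ its estimate is unchanged when the copies are exchanged. By (9), with probability at least $p_1/2$, the event $\mathcal S$ holds and the error for the first copy is at least $e^{\lambda(J-2)\ell}$.

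Now reweight by the densities of Proposition 2 for the shifts. The first copy and the shifted output then have the true joint law of state and output. On $\mathcal S$ the weight is at least $e^{-Fd-o(\ell)}$, apart from an event of vanishing probability. The true mean square error at the end of the window is therefore at least
$$\tfrac14p_1\exp\big(2\lambda(J-2)\ell-FJ\ell-o(\ell)\big).$$
This is bounded as $\ell\to\infty$ for every $J$, so $F\ge2\lambda$.

**Step 5: choice of parameters.** Let $\varepsilon\to0$. In Problem 1 we have shown that $\gamma^2P<2\lambda N_o$ implies $(1-\gamma)^2P\ge4\lambda(2-\theta)N_2$. The choice $\gamma=1$ forces $P\ge2\lambda N_o$. Letting $\gamma^2P$ increase to $2\lambda N_o$ gives
$$\sqrt P\ge\sqrt{2\lambda(N_1+\theta N_2)}+\sqrt{4\lambda(2-\theta)N_2}.$$
Take $\theta=0$ if $N_2\le N_1$, and $\theta=\frac23(1-N_1/N_2)$ otherwise. In both cases the right side is $\sqrt{P^\star}$.

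In Problem 2 we have shown that $P<(a^2-1)(N_1+N_\nu)$ implies $N_\nu\ge8N_2\log|a|$. This is (2). ∎

### Proof of Theorem 2

Take $r=1$ in part 1 and $r=\sqrt{N_2/N_1}<1$ in part 2. In both cases the hypothesis reads $\alpha^2>2\lambda(2+1/r)(2N_2+rN_1)$. Put
$$\beta=\frac{\alpha}{2N_2+rN_1},\qquad\mu=2+\frac2r,\qquad\chi=\beta\alpha-\beta^2\Big(N_2+\frac{rN_1}2\Big)-\lambda\Big(2+\frac1r\Big)>0 .$$

**Step 1: the amplitude filter.** Let $v=\hat n+Kqc$. Then (3) gives $y=\alpha c+v+\tilde n$ and $\dot q=-cv$. Given the path $x$, both $q$ and $v$ are centered Gaussian. The conditional variance $V$ of $q$ satisfies $\dot V=c^2(N_1-2KV)$, so $V\le N_1/(2K)$. Hence
$$\mathbf Ez(t)^2\le(\alpha^2+KN_1/2)\big(1+e^{-2\omega^2\mathbf Ex(t)^2}\big).$$
For $t\ge t_0$ this is at most a constant smaller than $P$, once $t_0$ is large.

For any bounded $f$ of compact support that is determined by $x$,

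$$\operatorname{Var}(\langle f,v\rangle\mid x)\le N_1\|f\|^2.\tag{10}$$

Indeed, solving for $q$ gives $\langle f,v\rangle=\langle\varphi,\hat n\rangle$, where
$$\varphi=f-Kcp,\qquad p(t)=\int_t^\infty e^{-K\int_t^uc^2}f(u)c(u)\,du .$$
Since $\dot p=-c\varphi$, we get $\|f\|^2\ge\|\varphi\|^2+2K\int pc\varphi=\|\varphi\|^2+Kp(t_0)^2$.

**Step 2: templates.** Use frames $[t_j,t_{j+1})$, where $t_j=t_0+jT$ and $T\ge1$. Put $A=e^{\lambda T}$ and $\delta=1/(\omega AT)$. Let $k_j$ be the integer nearest to $x(t_j)/\delta$, with $k_{-1}=0$. On frame $j$ define
$$g_l(t)=\sqrt2\cos\big(\Omega t+\omega\delta\,l\,e^{\lambda(t-t_j)}\big),\qquad l\in\mathbb Z .$$

The product $g_lg_{l'}$ is the sum of a difference-frequency cosine and a sum-frequency cosine. By Proposition 1, the integral of the first has modulus at most 1 when $|l-l'|\ge B:=1+3AT/\lambda$. For the second, the frame splits into an interval where the phase has $|\phi'|\ge\Omega$ and one where $|\phi''|\ge\lambda\Omega$. With $c_0=1+3/\Omega+8/\sqrt{\lambda\Omega}$, we obtain

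$$\big|\|g_l\|^2-T\big|\le c_0,\qquad|\langle g_l,g_{l'}\rangle|\le c_0\quad\text{if }|l-l'|\ge B.\tag{11}$$

Define the independent, identically distributed variables
$$R_j=1+\frac2\delta\sup_{t_j\le t\le t_{j+1}}\big|x(t)-e^{\lambda(t-t_j)}x(t_j)\big| .$$
They have Gaussian tails. For fixed $T$ and $C$, we have $\mathbf Ee^{CR_j}\to e^C$ as $\omega\to0$. On frame $j$ we have $|c-g_{k_j}|\le\min(3,R_j/T)$.

Let $\psi(e)=1+|e|/A$ and $e_j=k_j-Ak_{j-1}$. Then $\psi(e+e')\le\psi(e)\psi(e')$, and $\psi(e_j)\le e^{R_{j-1}}$ for $j\ge1$. All moments of $e_0$ are finite.

**Step 3: the receiver.** After frame $m$, choose integers $\hat k_0,\dots,\hat k_m$ that maximize the score
$$\sum_{j=0}^m\big[\beta\langle g_{l_j},y\rangle-\mu\log\psi(l_j-Al_{j-1})\big],\qquad l_{-1}=0 .$$
The exponentials of the scores are almost surely summable because $\mu>1$, so a maximizer exists. During the next frame use $\hat x(t)=e^{\lambda(t-t_m)}\delta\hat k_m$. With $\Delta=\hat k-k$, it suffices to bound $\mathbf E\Delta_m^2$ uniformly in $m$.

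Suppose $|\Delta_m|\ge B$, and let $s$ be the least index with $|\Delta_j|\ge B$ for all $s\le j\le m$. Put $\eta_s=\Delta_s$ and $\eta_j=\Delta_j-A\Delta_{j-1}$ for $j>s$. On frames $s,\dots,m$, let $\bar c=g_{k_j}$ and $\hat c=g_{k_j+\Delta_j}$.

Replacing $\hat k$ by $k$ from index $s$ onward cannot increase the score. Using $|\Delta_{s-1}|<B$ and the submultiplicativity of $\psi$, we get
$$1\le(1+B)^{2\mu}\,e^{\beta\langle\hat c-\bar c,\,y\rangle}\prod_{j=s}^m\psi(e_j)^{2\mu}\psi(\eta_j)^{-\mu}.$$
Also $|\Delta_m|\le\prod_{j=s}^mA\psi(\eta_j)$. Sum over all possibilities and average over $\tilde n$. For the transmitter (3) this gives $\mathbf E\Delta_m^2\le B^2+(1+B)^{2\mu}\mathbf EU_m$, where

$$U_m=\sum_{s=0}^m\sum_\Delta\exp\Big(\beta\langle\hat c-\bar c,\alpha c+v\rangle+\tfrac12\beta^2N_2\|\hat c-\bar c\|^2\Big)\prod_{j=s}^mA^2\psi(e_j)^{2\mu}\psi(\eta_j)^{2-\mu}.\tag{12}$$

The inner sum runs over all integer sequences $\Delta_s,\dots,\Delta_m$ with $|\Delta_j|\ge B$.

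**Step 4: a moment bound.** Below, $C$ denotes constants that do not depend on $T$, $\omega$ or $t_0$. Constants $C_T$ may depend on these, but not on $m$, $s$ or $\Delta$. By Step 2,
$$\langle\hat c-\bar c,c\rangle\le\sum_j(-T+CR_j),\qquad\|\hat c-\bar c\|^2\le\sum_j(2T+C),\qquad\|\hat c+c-\bar c\|^2\le\sum_j(T+CR_j).$$

Because $\dot q=-cv$,
$$\langle\hat c-\bar c,v\rangle=\langle\hat c+c-\bar c,v\rangle+q(t_{m+1})-q(t_s).$$
Apply (10) and the inequality $(X+Y)^2\le(1+1/T)X^2+(1+T)Y^2$. They give
$$\operatorname{Var}(\langle\hat c-\bar c,v\rangle\mid x)\le\sum_j(N_1T+CR_j)+C_T .$$
Without the amplitude filter, the leading term would be $2N_1T$.

Since $r\le1$, the quantity $U_m^r$ is at most the sum of the $r$th powers of its terms. Take Gaussian expectations given $x$. Then sum over $\Delta_m,\dots,\Delta_s$ in that order. As $(2-\mu)r=-2$, Proposition 3 bounds each sum by $1+2A\le3A$. Finally, average over the $R_j$ and $e_0$. For $\omega$ small enough in terms of $T$,
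$$\mathbf EU_m^r\le C_T\sum_{d\ge1}\big(Ce^{-r\chi T}\big)^d .$$
Fix $T\ge2c_0+1$ so large that the series converges. Then $\sup_m\mathbf EU_m^r<\infty$. With $r=1$, this proves part 1.

**Step 5: the correction.** The transmitter knows $U_m$ at the end of frame $m$. Fix a large number $H$, and on frame $m+1$ add to $z$ the signal

$$u_{m+1}\,g_{k_{m+1}}(t),\qquad u_{m+1}=\beta^{-1}\max\{0,\log(U_m/H)\}.\tag{13}$$

This does not change $\hat n$, $q$, $v$ or $U_m$. Since $\log X\le(2/r)X^{r/2}$, we have $\mathbf Eu_{m+1}^2\le C_TH^{-r}$. So the added power is arbitrarily small, and the power constraint holds for large $H$.

By (11), $\langle\hat c-\bar c,\bar c\rangle\le-1$ on each frame. The correction therefore multiplies each term in the error bound after frame $m+1$ by at most $e^{-\beta u_{m+1}}$. Hence
$$\mathbf E\Delta_{m+1}^2\le B^2+(1+B)^{2\mu}\,\mathbf E\big[\min(1,H/U_m)\,U_{m+1}\big].$$

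Each term of $U_{m+1}$ is a term of $U_m$, or 1, times a factor for frame $m+1$. Condition on $x$ and on $\hat n$ up to time $t_{m+1}$. On that frame, $\langle\hat c-\bar c,v\rangle$ is then Gaussian, with mean at most $C_T|q(t_{m+1})|$ and variance at most $9N_1T$. So the conditional mean of $U_{m+1}$ is at most
$$(1+U_m)\,C_T\,\psi(e_{m+1})^{2\mu}\,e^{C_T|q(t_{m+1})|}.$$
The same estimate shows $\mathbf EU_0<\infty$. Now $\min(1,H/U_m)(1+U_m)\le1+H$, and the remaining factor has uniformly bounded mean by Steps 1 and 2. This proves part 2. ∎

### Proof of Theorem 3

**Part 1.** We have
$$\operatorname{saw}(u)^2=\frac1{12}+\sum_{j\ge1}\frac{(-1)^j\cos2\pi ju}{\pi^2j^2}.$$
For centered Gaussian $u$, the expected terms alternate in sign and decrease in size, and the first is negative. So (4) meets the power constraint.

Write $Y(t)=y(t)/\sqrt{12P}=\omega_tx(t)-k(t)+n'(t)$, where $k(t)$ is an integer and $n'=n/\sqrt{12P}$. At time $m$ the receiver chooses the integer sequence $l=\hat k$ that minimizes
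$$\sum_{t=0}^m\big[(Y+l)(t)-a_t(Y+l)(t-1)\big]^2,\qquad(Y+l)(-1)=0 .$$
It sets $\hat x(m+1)=a(Y+\hat k)(m)/\omega_m$. With $\Delta=\hat k-k$, it suffices to bound $\mathbf E\Delta_m^2$.

For $l=k$ the residuals are $\xi(0)=\omega x(0)+n'(0)$ and
$$\xi(t)=\omega_tbw(t-1)+n'(t)-a_tn'(t-1).$$
They are centered Gaussian with covariance at most $\sigma^2I$, where $\sigma^2=(1+\bar a)^2N/(12P)+O(\omega^2)$.

Suppose $\Delta_m\ne0$, and let $s\ge-1$ be the last zero of $\Delta$. Comparing $\hat k$ with the sequence that switches to $k$ after time $s$ gives $\|\xi+\eta\|^2\le\|\xi\|^2$ on $(s,m]$. For a fixed error path, this has probability at most $e^{-\|\eta\|^2/(8\sigma^2)}$.

For a path of length $d$, Cauchy–Schwarz gives $\Delta_m^2\le Ca^{2d}\|\eta\|^2\le Ca^{2d}e^{\|\eta\|^2}$. Proposition 3 gives $\sum e^{-\|\eta\|^2}\le(1+\sqrt\pi)^d$, summed over such paths. Write $\kappa=\kappa(a,\rho)$. For small $\omega$, condition (5) says that $\kappa/(8\sigma^2)>2\log|a|+2$. Rounding $a_t\Delta_{t-1}$ to the nearest integer shows that $\kappa\le1/4$. Therefore
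$$\mathbf E\Delta_m^2\le C\sum_{d\ge1}a^{2d}(1+\sqrt\pi)^d\exp\Big(-\Big(\frac1{8\sigma^2}-2\Big)(\kappa-o(1))\,d\Big),$$
and the series converges because $\log(1+\sqrt\pi)+2\kappa<2$.

**Part 2.** Replacing $\Delta_t$ by $(-1)^t\Delta_t$ shows that $\kappa$ depends on $a$ only through $|a|$. From now on, index error paths by $1,\dots,d$. The logarithm is 1-Lipschitz on $[1,\infty)$, so every error path satisfies

$$\log|\Delta_h|\ge\sum_{j=2}^h\big(\log|a_j|-|\eta_j|\big).\tag{14}$$

If $\kappa(a,1)=0$, there are arbitrarily long paths with $\|\eta\|^2=o(d)$. By (14) they have $|\Delta_d|\ge|a|^{d-o(d)}$.

Let $g$ have period $1/\omega$. Shifting $w(t-1)$ by $\eta_t/(\omega b)$ for $1\le t\le d$ shifts $x(t)$ by $\Delta_t/\omega$ and leaves every channel input up to time $d$ unchanged. Let $\Lambda$ be the likelihood ratio of this shift, and let $e=x(d)-\hat x(d)$. Then $\mathbf E[e(\Lambda-1)]=\Delta_d/\omega$. By Cauchy–Schwarz,
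$$\mathbf Ee^2\ge\omega^{-2}\Delta_d^2\,e^{-\|\eta\|^2/(\omega b)^2}\to\infty .$$

Now let $a$ be a Pisot or Salem number of degree $D$, and let $0<\varepsilon<1$. Minkowski's convex body theorem gives a nonzero $\vartheta\in\mathbb Z[a]$ whose images under the other embeddings have modulus at most $\varepsilon/D$. Its norm is a nonzero integer, so $|\vartheta|\ge1$. The integers $\Delta_j=\operatorname{Tr}(\vartheta a^j)$ lie within $\varepsilon$ of $\vartheta a^j$. They are nonzero, and $|\eta_j|\le(1+a)\varepsilon$ for $j\ge2$. Hence $\kappa(a,1)=0$.

**Part 3.** Fix $a_*>1$ and $0<\kappa<\kappa_0(a_*)$. The maximizing $\zeta$ in the definition of $\kappa_0$ satisfies $\zeta<(a_*-1)/(a_*+1)\le\min(1,\log a_*)$. It follows that $\kappa_0(a_*)\le\log^2a_*$. With $\tau=\pi/\zeta^2$, we can therefore choose $1<a_-<a_*<a_+$ such that

$$\kappa<\log^2a_-,\qquad\Theta:=a_-^{-1}e^{\tau\kappa}\big(1+(1+a_+)\sqrt{\pi/\tau}\big)<1.\tag{15}$$

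We treat two cases together. In case A the parameter is $a$, near $a_*$, and $\rho=1$. In case B the parameter is $\rho$, near 1, and $a=a_*$. Restrict the parameter to a closed neighborhood on which all $a_j$ lie in $(a_-,a_+)$. Let $\mathcal B_d$ be the set of parameter values that admit an error path of length $d$ with energy at most $\kappa d$. We show that the measure of $\mathcal B_d$ decays exponentially.

Take such a path, so that $|\eta_j|\le\sqrt d$. Let $h$ be the first index with $|\Delta_h|\ge d$, or $h=d$ if there is none. Then $|\Delta_h|=O(d)$. Combine (14) with the inequality $\eta_j^2\ge2|\eta_j|\log a_--\log^2a_-$. It shows that the energy up to index $h$ is at least $h\log^2a_--O(\log d)$.

By (15), the remaining length $m=d-h$ is then at least $c_2d$ for some $c_2>0$ and all large $d$. The energy after index $h$ is at most $\kappa m+O(\log d)$. By induction on $j\ge h$,
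$$|\Delta_j|\ge d,\qquad\Delta_{j+1}/\Delta_j=a_{j+1}+O(d^{-1/2})\in(a_-,a_+).$$

For $j>h$, predict $\Delta_{j+1}$ by $p_j=\Delta_j^2/\Delta_{j-1}$ in case A, and by $p_j=a_*^2\Delta_{j-1}$ in case B. Neither prediction involves the parameter. The prediction errors are
$$\Delta_{j+1}-p_j=\eta_{j+1}-\frac{\Delta_j}{\Delta_{j-1}}\eta_j\quad\text{(case A)},\qquad\Delta_{j+1}-p_j=\eta_{j+1}+a_{j+1}\eta_j\quad\text{(case B)}.$$
In both cases,
$$\sum_{h<j<d}(\Delta_{j+1}-p_j)^2\le(1+a_+)^2\big(\kappa m+O(\log d)\big).$$

There are $d^{O(1)}$ choices of $h$, $\Delta_h$, $\Delta_{h+1}$ and the parity of the starting time. Weight each later term by $\exp(-\tau(\Delta_{j+1}-p_j)^2/(1+a_+)^2)$ and apply Proposition 3. For each $h$, the number of possible tails $(\Delta_h,\dots,\Delta_d)$ is at most
$$d^{O(1)}e^{\tau\kappa m}\big(1+(1+a_+)\sqrt{\pi/\tau}\big)^m .$$

Each tail satisfies
$$|a_d-\Delta_d/\Delta_{d-1}|\le\sqrt d/|\Delta_{d-1}|\le a_-^{1-m},$$
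so it confines the parameter to a set of measure $O(a_-^{-m})$. Thus $\mathcal B_d$ has measure at most $d^{O(1)}\Theta^{c_2d}$. By the Borel–Cantelli lemma, $\kappa(a,\rho)\ge\kappa$ for almost every parameter value in the neighborhood.

Case B is the second assertion. For the first, take each rational $\kappa>0$ and cover the set $\{a>1:\kappa_0(a)>\kappa\}$ by countably many neighborhoods from case A. ∎
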